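# Generalized Maximum Entropy for Sequence Labeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among the sources with given transition frequencies, a Markov chain has the largest entropy rate. Classification calls instead for the largest entropy of labels given instances, which determines minimax risk classifiers (MRCs). This paper studies that problem for sequence labeling with $r$ symbols and $k$ tags. We give learning algorithms that are within $\varepsilon$ of minimax for long sequences, with running time $\mathrm{poly}(r)\,k^{O(1/\varepsilon)}$ for Hamming loss and $k^{O((\log r)/\varepsilon)}$ for log-loss. Under the gap exponential time hypothesis, both exponents are optimal up to constant factors, even if the frequencies are positive and exactly known. The exact problems are undecidable. In particular, no algorithm can tell from the transition frequencies whether tagging each symbol in isolation is minimax.

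## I. Introduction

The maximum entropy principle has a simple solution for sequences. If the frequencies of consecutive pairs of letters are prescribed, the source with the largest entropy rate is a Markov chain, and its rate has a single-letter formula [1], [2]. The principle extends to general losses, for which maximum entropy equals minimax risk [3]. Mazuelas, Shen, and Pérez [4] used this extension to obtain minimax risk classifiers (MRCs) from uncertainty sets that constrain only the expectations of a feature mapping. Such sets can contain the true distribution, and the maximum entropy then bounds the classifier's risk.

In sequence labeling, an instance is a string of symbols and its label is a string of tags. The standard features are the frequencies of tag–symbol–tag transitions. The established maximum entropy methods are conditional random fields (CRFs) for log-loss [5] and adversarial graphical models for Hamming loss [6]. Both fix the instances' marginal at the empirical one, and so give up that risk bound. The learning problems in [4] can leave the marginal free, but then have a constraint for each of the exponentially many instances. Later work on MRCs replaces the instances by a sample [7] or fixes their marginal [8].

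This paper asks what replaces the Markov solution when the transition frequencies are prescribed, the instances' marginal is free, and the entropy is that of the tags given the symbols. We are not aware of earlier work on this question. Our contributions are the following.

- We give a polynomial-time approximation scheme for MRCs with Hamming loss, and show that a small linear program (LP) is exact for two tags.
- We give a quasi-polynomial scheme for log-loss, and show that no single-letter formula exists even for binary symbols and tags.
- We prove matching lower bounds under the gap exponential time hypothesis. Hence log-loss is strictly harder than Hamming loss under that hypothesis.
- We prove that comparing either maximum entropy rate with a threshold is undecidable when all the frequencies are known exactly.

*Notation:* $\Delta(\mathcal Z)$ is the set of distributions on $\mathcal Z$, and $\Delta_N(\mathcal Z)$ consists of those whose entries are multiples of $1/N$. Standard basis vectors are $\mathbf e_z$, the all-ones vector is $\mathbf 1$, and $\preceq$ is the component-wise order. Logarithms are natural. Running times omit factors polynomial in the bit length of the input entries.

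## II. Theoretical Framework

### A. Sequence labeling as supervised classification

Let $\mathcal A$ be a set of $r\ge2$ *symbols* and $\mathcal B$ a set of $k\ge2$ *tags*. Instances are strings $x=(x_1,\dots,x_T)\in\mathcal A^T$, and labels are strings $y=(y_0,\dots,y_T)\in\mathcal B^{T+1}$. The feature mapping has $m=rk^2$ components,

$$\Phi(x,y)=\frac1T\sum_{t=1}^T\mathbf e_{(y_{t-1},x_t,y_t)},$$

and the uncertainty sets are those of [4],

$$\mathcal U_T^{\mathbf a,\mathbf b}=\{\mathrm p\in\Delta(\mathcal A^T\times\mathcal B^{T+1}):\ \mathbf a\preceq\mathbb E_{\mathrm p}\Phi\preceq\mathbf b\}.$$

A vector $\tau$ indexed by $\mathcal B\times\mathcal A\times\mathcal B$ is *balanced* if $\sum_{s,j}\tau(i,s,j)=\sum_{s,j}\tau(j,s,i)$ for every tag $i$. A *transition law* is a balanced probability vector. These are exactly the laws of $(y_{t-1},x_t,y_t)$ in stationary processes. We assume that the box $[\mathbf a,\mathbf b]$ contains a transition law, and write

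$$\sigma(\mu)=\max_{\mathbf a\preceq\mathbf v\preceq\mathbf b}(-\mu^{\mathrm T}\mathbf v)=\tfrac12(\mathbf b-\mathbf a)^{\mathrm T}|\mu|-\tfrac12(\mathbf b+\mathbf a)^{\mathrm T}\mu .$$

### B. Maximum entropy rates

A classification rule $\mathrm h$ assigns to each $x$ a distribution $\mathrm h(\cdot|x)$ on labels, with marginals $\mathrm h_t(\cdot|x)$. Its Hamming loss and log-loss per position are

$$\ell_{\rm Ham}(\mathrm h,(x,y))=\frac1T\sum_{t=1}^T\big(1-\mathrm h_t(y_t|x)\big),\qquad \ell_{\log}(\mathrm h,(x,y))=-\frac1T\log\mathrm h(y|x).$$

We write $\ell(\mathrm h,\mathrm p)$ for the expected loss and $H_\ell(\mathrm p)=\min_{\mathrm h}\ell(\mathrm h,\mathrm p)$ for the entropy. By [4, Thm. 1], the maximum entropy $H_\ell(\mathcal U)$ of a compact convex set equals $\min_{\mathrm h}\max_{\mathrm p\in\mathcal U}\ell(\mathrm h,\mathrm p)$.

**Definition 1.** The *maximum $\ell$-entropy rate* is

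$$\bar H_\ell^{\mathbf a,\mathbf b}=\lim_{T\to\infty}H_\ell(\mathcal U_T^{\mathbf a,\mathbf b}).$$

It is denoted $\bar H_\ell(\tau)$ if $\mathbf a=\mathbf b=\tau$. A family of rules, one for each length, is an *$\varepsilon$-MRC* if its worst-case expected loss over $\mathcal U_T^{\mathbf a,\mathbf b}$ is at most $\bar H_\ell^{\mathbf a,\mathbf b}+\varepsilon+O(1/T)$.

Theorems 1 and 2 show that the limits exist. They are concave in $\tau$ because $H_\ell$ is concave. Our lower bounds on them use two observations. A process in which every transition has law $\tau\in[\mathbf a,\mathbf b]$ belongs to the uncertainty set at every length. In addition, revealing side information to the classifier can only decrease the entropy.

### C. Examples

The best rule that predicts $y_t$ from $x_t$ alone has Hamming loss

$$H_1(\tau)=1-\sum_s\max_j\sum_i\tau(i,s,j),$$

so $\bar H_{\rm Ham}(\tau)\le H_1(\tau)$. By the chain rule, $\bar H_{\log}(\tau)$ is at most the Shannon entropy $H(y_1|y_0,x_1)$ under $\tau$.

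Both bounds are attained if every matrix $\tau(\cdot,s,\cdot)$ is symmetric. To see this, draw one symbol $s$, repeat it forever, and run the stationary tag chain given by that matrix.

In general, the worst-case instances can need long periods. Take $\mathcal A=\{0,1\}$, $\mathcal B=\{1,2\}$, and

$$\tau_\xi(2,0,1)=\tau_\xi(1,1,2)=\xi,\qquad \tau_\xi(1,1,1)=\tau_\xi(2,1,2)=\tfrac12-\xi .$$

Here the tag changes from 1 to 2 exactly once between consecutive zeros.

**Proposition 1.** For every integer $n\ge1$ and $\frac1{n+2}\le\xi\le\frac1{n+1}$,

$$\bar H_{\log}(\tau_\xi)=\xi\log n+\big(1-(n+1)\xi\big)\log(1+1/n).\tag{1}$$

*Proof:* A stretch of $j$ ones between two zeros admits $j$ labelings. For integers $j\ge1$, concavity gives $\log j\le\log n+(j-n)\log(1+1/n)$. Hence, for an instance with $Z$ zeros, the logarithm of the number of possible labels is at most

$$Z\log n+\big(T-(n+1)Z\big)\log(1+1/n)+O(\log T).$$

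Since $\mathbb EZ=\xi T$, the right side of (1) is an upper bound.

Now repeat the word formed by a zero and $j$ ones, with a uniform phase and independent uniform change points. This process has transition law $\tau_{1/(j+1)}$ and entropy rate $(\log j)/(j+1)$. Taking $j=n$ and $j=n+1$ gives (1) at both endpoints, and concavity gives it in between. ∎

**Remark 1.** The slopes in (1) tend to infinity with $n$, so the function has infinitely many corners. A function of one variable that is definable in the real exponential field is differentiable outside a finite set, because that structure is o-minimal [9]. Therefore $\bar H_{\log}$ cannot be expressed with arithmetic operations, logarithms, and finitely many optimizations of fixed dimension. In particular, it has no formula with auxiliary variables of bounded cardinality. Logical obstructions to such formulas were used for channels in [10].

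## III. MRCs for Sequence Labeling with Performance Guarantees

This section replaces the constraints indexed by instances with constraints that do not depend on $T$.

### A. MRCs for Hamming loss

For $f\in\Delta(\mathcal B\times\mathcal B)$, let $f^-$ and $f^+$ be its first and second marginals, and put $\langle\mu_s,f\rangle=\sum_{i,j}\mu(i,s,j)f(i,j)$. For an integer $N\ge1$, consider the following LP in $\mu\in\mathbb R^m$, $\nu\in\mathbb R$, and $g:\Delta_N(\mathcal B)\to\mathbb R$:

$$\begin{aligned}\mathscr P^N_{\rm Ham}:\quad\min\ \ &\sigma(\mu)-\nu\\ \text{s.t.}\ \ &1-\|f^+\|_\infty+\langle\mu_s,f\rangle+g(f^-)-g(f^+)+\nu\le0\\ &\forall s\in\mathcal A,\ f\in\Delta_N(\mathcal B\times\mathcal B).\end{aligned}\tag{2}$$

The parameter $\mu$ determines the rule

$$\mathrm h(\cdot|x)\in\arg\min_{\mathrm h(\cdot|x)}\ \max_y\ \big\{\ell_{\rm Ham}(\mathrm h,(x,y))+\Phi(x,y)^{\mathrm T}\mu\big\}.\tag{3}$$

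**Theorem 1.** Let $(\mu,\nu,g)$ solve (2) with value $V_N$, and let $\mathrm h$ be given by (3). For every $T$,

$$V_N\le H_{\rm Ham}(\mathcal U_T^{\mathbf a,\mathbf b})\le\max_{\mathrm p\in\mathcal U_T^{\mathbf a,\mathbf b}}\ell_{\rm Ham}(\mathrm h,\mathrm p)\le V_N+\frac1N+\frac{\max g-\min g}{T}.\tag{4}$$

If $k=N=2$, the term $1/N$ can be removed. Thus, for two tags, $\bar H_{\rm Ham}^{\mathbf a,\mathbf b}=V_2$ is given by (2) with $10r$ constraints.

*Proof:* See Appendix A.

### B. MRCs for log-loss

Let $\mathbf M_s$ be the $k\times k$ matrix with entries $e^{\mu(i,s,j)}$, and put $\mathbf M_x=\mathbf M_{x_1}\cdots\mathbf M_{x_T}$. The CRF with parameter $\mu$ and the joint spectral radius of these matrices are

$$\mathrm h_\mu(y|x)=\frac{\exp\{T\,\Phi(x,y)^{\mathrm T}\mu\}}{\mathbf 1^{\mathrm T}\mathbf M_x\mathbf 1},\qquad \rho(\mu)=\lim_{T\to\infty}\max_{x\in\mathcal A^T}(\mathbf 1^{\mathrm T}\mathbf M_x\mathbf 1)^{1/T}.$$

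For $g\in\mathbb R^k$, put $\|\mathbf M\|_g=\sum_{i,j}e^{g_i-g_j}|\mathbf M(i,j)|$. For an integer $n\ge1$, consider the convex problem

$$\mathscr P^n_{\log}:\quad U_n=\inf_{\mu,g}\ \sigma(\mu)+\frac1n\max_{w\in\mathcal A^n}\log\|\mathbf M_w\|_g .\tag{5}$$

**Theorem 2.** We have

$$\bar H_{\log}^{\mathbf a,\mathbf b}=\inf_\mu\{\sigma(\mu)+\log\rho(\mu)\},\qquad U_n-\frac{2\log k}{n}\le\bar H_{\log}^{\mathbf a,\mathbf b}\le U_n.\tag{6}$$

If $(\mu,g)$ has objective value $U$ in (5), the worst-case log-loss of $\mathrm h_\mu$ over $\mathcal U_T^{\mathbf a,\mathbf b}$ is at most $U+O(1/T)$.

*Proof:* See Appendix B.

### C. Implementation

**Corollary 1.** Let $\mathbf a,\mathbf b$ be rational and $0<\varepsilon<1$. An $\varepsilon$-MRC, and the maximum entropy rate to within $\varepsilon$, can be computed in time $\mathrm{poly}(r)\,k^{O(1/\varepsilon)}$ for Hamming loss and in time $k^{O((\log r)/\varepsilon)}$ for log-loss.

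*Proof:* See Appendix B.

**Remark 2.** The parameters are learned once and serve for every length. Prediction takes time polynomial in $T$ and $k$. The inner maximum in (3) is a longest-path problem, so (3) is an LP with $O(Tk^2)$ constraints, and $\mathrm h_\mu$ is evaluated by the forward recursion. The worst-case bounds above are bounds on the actual risk whenever the uncertainty set contains the true distribution.

## IV. Computational Limits with Known Expectations

This section takes $\mathbf a=\mathbf b=\tau$, the setting in which the classical problem has its closed-form solution.

### A. Optimality of the running times

We use the gap exponential time hypothesis (Gap-ETH) [11], [12]. The following bounded-occurrence form follows from the usual one by linear-size reductions [13].

*Gap-ETH:* Consider 3-CNF formulas on $n$ variables, with three distinct variables per clause and at most $D$ clauses per variable. There are constants $c_0,\delta,D>0$ such that no randomized algorithm running in time $O(2^{c_0n})$ distinguishes satisfiable formulas from those in which every assignment violates at least a fraction $\delta$ of the clauses.

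**Theorem 3.** Under Gap-ETH, there are $c,\varepsilon_0>0$ such that the following holds for every fixed $\varepsilon\in(0,\varepsilon_0)$. No algorithm that receives a strictly positive rational transition law $\tau$ can approximate to within $\varepsilon$

1. $\bar H_{\rm Ham}(\tau)$ in time $O(k^{c/\varepsilon})$, even for $r=3$;
2. $\bar H_{\log}(\tau)$ in time $O(k^{c/\varepsilon})$, even for $r=3$;
3. $\bar H_{\log}(\tau)$ in time $O(m^{c(\log m)/\varepsilon})$ for general alphabets.

*Proof:* See Appendix C.

### B. Undecidability

The next result shows that the error in Corollary 1 cannot be removed for log-loss, even with fixed alphabets and no forbidden transitions.

**Theorem 4.** Let $r=6$ and $k=9$. Given a strictly positive rational transition law $\tau$ and a rational linear combination $\theta$ of logarithms of positive rationals, it is undecidable whether $\bar H_{\log}(\tau)>\theta$.

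*Proof:* See Appendix D.

For Hamming loss, it is undecidable whether context is of any use in the worst case.

**Theorem 5.** Given finite alphabets and a rational transition law $\tau$, it is undecidable whether $\bar H_{\rm Ham}(\tau)=H_1(\tau)$.

*Proof:* See Appendix E.

### C. Relationship with existing techniques

Fixing the instances' marginal at the empirical one gives the training problems of [5], [6], and the prediction step (3) is the game used in [6]. The new element in Theorem 1 is the control of all instances at once, which we obtain by rounding network flows. Maximum conditional entropy with the entire law of the symbol process fixed is studied in symbolic dynamics [14].

For a fixed $\mu$, the term $\rho(\mu)$ in (6) has been studied extensively. Blondel and Nesterov [15] approximate it in time $k^{O((\log r)/\varepsilon)}$, the time in which Corollary 1 solves the whole learning problem. Tsitsiklis and Blondel [16] prove hardness of accurate approximation using states that track clauses, and they prove undecidability of $\rho\le1$ using a rank-one reset matrix [17]. Appendices C and D use these two devices.

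Those results do not give Theorems 3 and 4, because a reduction to $\bar H_\ell(\tau)$ must output the exact transition frequencies of a solution that it does not know. Our proofs make the frequencies independent of that solution. Appendix C does so with secret sharing, in the spirit of locally simulatable proofs [18] and their use for quantum marginal problems [19]. Appendices D and E instead cancel the solution's contribution with short periodic sequences.

The matrix encoding of Post's problem in Appendix D is due to Claus and to Blondel and Canterini, and the passage to positive matrices follows Turakainen; see [20]. The encoding of Turing machines by affine maps in Appendix E is also standard [21], [22].

## V. Discussion

Table I collects the results.

**Table I. Main results**

| | Hamming loss | Log-loss |
|---|---|---|
| Learning an $\varepsilon$-MRC | $\mathrm{poly}(r)\,k^{O(1/\varepsilon)}$ | $k^{O((\log r)/\varepsilon)}$ |
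| Lower bound under Gap-ETH | $k^{\Omega(1/\varepsilon)}$ | $k^{\Omega(1/\varepsilon)}$ for $r=3$; $m^{\Omega((\log m)/\varepsilon)}$ in general |
| Two tags | Exact LP | No single-letter formula |
| Exact comparison | Undecidable | Undecidable for $r=6$, $k=9$ |

The two losses differ in the precision they require. Hamming entropy depends on the tag probabilities only up to additive errors, so $1/\varepsilon$ candidate labelings represent a conditional distribution well enough. Log-entropy counts exponentially many labelings, and no such rounding preserves it.

Theorem 5 uses unbounded alphabets and transition laws with zeros. We do not know whether it holds for positive laws or for three tags. The constants in the exponents of Theorem 3 are not determined.

## VI. Conclusion

MRCs for sequence labeling can be learned to any accuracy without enumerating or sampling the instances, and Gap-ETH determines the cost up to constants in the exponent. The closed-form Markov solution has no counterpart for classification, since for both losses exact comparison of the maximum entropy rate with a threshold is undecidable.

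## Appendix A. Proof of Theorem 1

*Lower bound.* The dual of (2) maximizes $\mathbb E_\pi\{1-\|f^+\|_\infty\}$ over distributions $\pi$ on pairs $(s,f)$. Its constraints are that $f^-$ and $f^+$ have the same law, and that

$$\tau_\pi(i,s,j)=\sum_f\pi(s,f)f(i,j)$$

lies in $[\mathbf a,\mathbf b]$. It is feasible: take $\pi(s,\mathbf e_{(i,j)})=\tau(i,s,j)$ for a transition law $\tau$ in the box. Hence both LPs attain the value $V_N$.

Let $\pi$ be optimal. There is a stationary Markov chain $(s_t,f_t)$ with marginal $\pi$ and $f_t^+=f_{t+1}^-$. Put $x_t=s_t$. Given this chain, draw the tags as a Markov chain with $(y_{t-1},y_t)\sim f_t$. Every transition then has law $\tau_\pi$. A classifier that sees all the pairs $(s_t,f_t)$ errs at position $t$ with probability at least $\mathbb E\{1-\|f_t^+\|_\infty\}=V_N$.

*Upper bound.* Fix $x$. By the minimax theorem, the value of (3) is the maximum of

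$$\frac1T\sum_{t=1}^T\big(1-\|f_t^+\|_\infty+\langle\mu_{x_t},f_t\rangle\big)\tag{7}$$

over $f_1,\dots,f_T\in\Delta(\mathcal B\times\mathcal B)$ with $f_t^+=f_{t+1}^-$.

The numbers $Nf_t(i,j)$ form a flow of value $N$ through $T+1$ layers of tags. Add a source and a sink, and split each node into an arc. The flows of value $N$ that lie between the floor and the ceiling of this flow on every arc form a polytope with integral vertices. Thus $(f_t)$ is the mean of a random sequence $(\hat f_t)$ in $\Delta_N(\mathcal B\times\mathcal B)$ such that

$$\hat f_t^+=\hat f_{t+1}^-,\qquad \|\hat f_t^+\|_\infty\le\|f_t^+\|_\infty+1/N .$$

Sum the constraints of (2) at the pairs $(x_t,\hat f_t)$ and take expectations. The terms in $g$ telescope, so (7) is at most $-\nu+1/N+(\max g-\min g)/T$. This bounds $\ell_{\rm Ham}(\mathrm h,(x,y))+\Phi(x,y)^{\mathrm T}\mu$ for all $(x,y)$. Since $-\mu^{\mathrm T}\mathbb E_{\mathrm p}\Phi\le\sigma(\mu)$ on the uncertainty set, (4) follows. Letting $T\to\infty$ and then $N\to\infty$ shows that the rate exists.

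If $k=N=2$, then $\hat f_t^+(1)$ stays in whichever of $[0,\frac12]$ and $[\frac12,1]$ contains $f_t^+(1)$. The norm is affine on each of these intervals. Hence $\mathbb E\|\hat f_t^+\|_\infty=\|f_t^+\|_\infty$, and the rounding loses nothing. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* The minimax theorem and Gibbs' inequality give, as in [4, Cor. 5],

$$H_{\log}(\mathcal U_T^{\mathbf a,\mathbf b})=\inf_\mu\Big\{\sigma(\mu)+\frac1T\max_x\log\mathbf 1^{\mathrm T}\mathbf M_x\mathbf 1\Big\}.$$

By submultiplicativity, the second term is at least $\log\rho(\mu)$ and converges to it. This proves that the rate exists and satisfies the identity in (6).

The loss of $\mathrm h_\mu$ at $(x,y)$ is $\frac1T\log\mathbf 1^{\mathrm T}\mathbf M_x\mathbf 1-\Phi(x,y)^{\mathrm T}\mu$. Cut $x$ into words of length $n$ and a shorter remainder. The norm $\|\cdot\|_g$ is submultiplicative, so the first term is at most $\frac1n\max_w\log\|\mathbf M_w\|_g+O(1/T)$. This proves the last assertion, and also $\bar H_{\log}^{\mathbf a,\mathbf b}\le U_n$.

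The same duality, with multiplier $g$ for the features $(\mathbf e_{y_0}-\mathbf e_{y_n})/n$, gives $U_n=H_{\log}(\mathcal V)$, where

$$\mathcal V=\{\mathrm p\in\mathcal U_n^{\mathbf a,\mathbf b}:\ y_0\text{ and }y_n\text{ have the same law}\}\ne\emptyset .$$

Let $\mathrm p$ attain this maximum. Concatenate blocks with law $\mathrm p$, drawing each one conditionally on its first tag being the last tag of the previous block. After a uniform shift, every transition has law $\mathbb E_{\mathrm p}\Phi$.

Reveal the shift, all the symbols, and the tags at block boundaries. The blocks are then independent. Each of the at least $T/n-2$ complete blocks contributes Shannon entropy $H(y|x,y_0,y_n)\ge nU_n-2\log k$. This proves the remaining inequality. ∎

*Proof of Corollary 1.* For Hamming loss, take $N=\lceil1/\varepsilon\rceil$. Problem (2) has at most $rk^{2N}$ constraints.

For log-loss, take $n=\lceil4(\log k)/\varepsilon\rceil$. It suffices to solve (5) to within $\varepsilon/2$. The infimum need not be attained, so restrict $(\mu,g)$ to $[-R,R]^{m+k}$. By the minimax theorem, the restricted value is $\max_{\mathrm p}\{H_{\log}(\mathrm p)-R\,d(\mathrm p)\}$, where $d(\mathrm p)$ is the sum of the violations of the expectation constraints defining $\mathcal V$. Since $0\le H_{\log}\le2\log k$, a maximizer has $d(\mathrm p)\le2(\log k)/R$.

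After scaling those constraints by $n$, the system defining $\mathcal V$ has $S=r^nk^{n+1}$ variables and integer coefficients of magnitude at most $n$. Apart from nonnegativity constraints, it has at most $m'=m+k+1$ rows up to sign. Its minors are therefore at most $\kappa=(nm')^{m'}$ in magnitude.

For such a system, LP sensitivity [23, Thm. 10.5] places a point that violates each constraint by at most $\eta$ within $S\kappa\eta$ of the feasible set in $\|\cdot\|_\infty$. Thus some $\mathrm p'\in\mathcal V$ has $\|\mathrm p-\mathrm p'\|_\infty\le S\kappa n\,d(\mathrm p)$. The inequality $|u\log u-v\log v|\le\sqrt{|u-v|}$ on $[0,1]$ gives

$$|H_{\log}(\mathrm p)-H_{\log}(\mathrm p')|\le2S\,\|\mathrm p-\mathrm p'\|_\infty^{1/2}.$$

Hence the restriction costs at most $\varepsilon/4$ for some $R$ with $\log R=\mathrm{poly}(n,m,\log(1/\varepsilon))$.

The objective is convex and Lipschitz, and it is evaluated by $r^n$ forward recursions in the logarithmic domain. The ellipsoid method [24, Thm. 4.3.13] minimizes it over the box to within $\varepsilon/4$ in time $r^n\,\mathrm{poly}(n,m,\log(1/\varepsilon))=k^{O((\log r)/\varepsilon)}$. ∎

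## Appendix C. Proof of Theorem 3

Take a formula as in Gap-ETH in which every variable occurs. Call it a *yes-formula* if it is satisfiable and a *no-formula* in the other case. Implicit constants depend only on $\delta$ and $D$. We take $\varepsilon$ small and then $n$ large.

*Step 1: tests with known local laws.* Work over $\mathbb F_2$. Represent each variable by three bits, called shares, with $v=v^1+v^2+v^3$. A clause on $v_1,v_2,v_3$ is violated exactly when $\prod_l(v_l+e_l)=1$, for constants $e_l$ given by its signs.

For each clause, take the complete graph on $\{1,2,3\}^3$ and put a new bit on each edge. At the vertex $(i_1,i_2,i_3)$, impose the *test*

$$\text{sum of the bits on the incident edges}=\prod_{l=1}^3(v_l^{i_l}+e_l).$$

There are $M=\Theta(n)$ tests, and each reads 29 bits. The 27 tests of a clause add up to $0=\prod_l(v_l+e_l)$. Hence, for a no-formula, every bit string fails at least $\gamma M$ tests, where $\gamma=\delta/27$.

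Two tests *conflict* if their clauses share a variable, so each test conflicts with at most $81D$ tests, itself included. A set of tests is *scattered* if no two distinct members conflict.

For a yes-formula, fix a satisfying assignment. Draw the shares uniformly subject to their sums, and then draw the edge bits uniformly subject to the tests. This is possible because parity conditions at the vertices of a connected graph are solvable exactly when their right sides sum to zero. The number of solutions is then independent of the right sides.

Let $G$ be a union of two scattered sets. It reads at most two shares of each variable, so the shares it reads are independent and uniform. It also contains at most two vertices of each graph, and removing them leaves the graph connected. Hence all assignments to their incident edges that pass their tests have equally many extensions. Given the shares, the edge bits read by $G$ are therefore uniform subject to the tests in $G$. Thus the law of the bits read by $G$ can be computed without knowing the satisfying assignment.

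*Step 2: the transition law.* Assign each bit to a test that reads it. Greedy coloring splits the bits into $O(1)$ classes, in each of which the assigned tests are distinct and scattered. For a parameter $1\le B\le\sqrt n$, cut the classes into $L=\Theta(n/B)$ blocks of $B$ bits, padding with zeros. The symbols are $\{0,1\}^B\cup\{\#\}$.

Let $F_1,\dots,F_Q$ be scattered sets of at most $J$ tests each, to be chosen below. The tags are triples $(l,q,\zeta)$, where $0\le l\le L$, $1\le q\le Q$, and $\zeta$ is an assignment to the bits read by $F_q$ that passes its tests. Thus $k\le(L+1)Q2^{29J}$. The *allowed* transitions are

- from $(l-1,q,\zeta)$ to $(l,q,\zeta)$, on any value of block $l$ that agrees with $\zeta$;
- from $(L,q,\zeta)$ to any $(0,q',\zeta')$, on $\#$.

For a yes-formula, concatenate independent frames and apply a uniform shift. A frame consists of $\#$ followed by the blocks of a random string from Step 1. Its tags carry an independent uniform $q$ and the restriction $\zeta$ of that string.

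By Step 1, the transition law $\tau^0$ of this process can be computed from the formula in time $\mathrm{poly}(n,Q)2^{O(J+B)}$. Apply the same computation to any formula. The result is a probability vector on the allowed transitions. If it is not balanced, the formula is unsatisfiable and we stop. Otherwise, output

$$\tau=(1-\eta)\tau^0+\eta\mathbf 1/m,\qquad \eta=n^{-3}.$$

All the choices below have $\log k=O(n)$.

*Step 3: entropy bounds.* For a yes-formula, the indices $q$ are independent of each other and of the symbols. By concavity,

$$\bar H_{\rm Ham}(\tau)\ge1-\frac1Q-o(1),\qquad \bar H_{\log}(\tau)\ge\frac{\log Q}{L+1}-o(1).\tag{8}$$

Suppose instead that every bit string passes at most $S$ of the sets $F_q$, where $S\ge1$. Call a position $t\in(L,T-L]$ *clean* if all transitions within distance $L$ of it are allowed. Under any distribution with $\mathbb E\Phi=\tau$, the expected fraction of positions that are not clean is at most $(2L+1)\eta+2L/T$.

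At a clean position, the instance determines the current frame and its bit string. Hence $y_t$ belongs to a list of at most $S$ tags determined by $x$. Moreover, $y_{t-1}$ determines $y_t$ unless $x_t=\#$, and at most $T/(L+1)$ clean positions carry $\#$.

For Hamming loss, guess uniformly from the list. For log-loss, predict $y_0$ uniformly and then proceed sequentially, using the list at $\#$ and the determined tag elsewhere. Mix each of these predictions with weight $\eta$ of the uniform distribution, so that no position costs more than $\log(k/\eta)$. Where a prediction is undefined, use any distribution. These rules show that

$$\bar H_{\rm Ham}(\tau)\le1-\frac1S+o(1),\qquad \bar H_{\log}(\tau)\le\frac{\log S}{L+1}+o(1).\tag{9}$$

*Step 4: Hamming loss.* Take $B=1$ and $J=\lceil12\varepsilon M/\gamma\rceil$. Split the tests into $O(1)$ scattered classes, and cut these into groups of size $J$, with at most one smaller group per class. Let the groups be the sets $F_q$. For small $\varepsilon$ we have $M/J\le Q\le2M/J$.

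For a no-formula we can take $S=Q-\gamma M/J$. The gap between (8) and (9) is then, up to $o(1)$,

$$\frac1S-\frac1Q\ge\frac{Q-S}{Q^2}\ge\frac{\gamma J}{4M}\ge3\varepsilon .$$

Here $r=3$ and $\log k=O(\varepsilon n)$.

*Step 5: log-loss.* Take $J=\lceil6\varepsilon(L+1)/\gamma\rceil$ and $Q=2^J$. Draw the sets $F_q$ independently. Each consists of $J$ tests, chosen one at a time uniformly among those that conflict with no earlier choice. For small $\varepsilon$, at most $\gamma M/2$ tests are ever excluded. For a no-formula, a fixed string therefore passes $F_q$ with probability at most $\pi=e^{-\gamma J/2}$.

By Chernoff's bound, the string passes more than $2Q\pi$ sets with probability at most $e^{-Q\pi/3}$. We have $Q\pi\ge2^{J/2}$ and $J=\Omega(\varepsilon\sqrt n)$. A union bound over the $2^{O(n)}$ strings shows that $S=2Q\pi$ is valid with probability $1-o(1)$. The gap between (8) and (9) is then

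$$\frac{\gamma J/2-\log2}{L+1}-o(1)\ge3\varepsilon-o(1).$$

The choice $B=1$ gives $r=3$ and $\log k=O(\varepsilon n)$. The choice $B=\lceil\sqrt{\varepsilon n}\rceil$ gives $\log m=O(\sqrt{\varepsilon n})$.

In all three cases, an approximation to within $\varepsilon$ distinguishes yes-formulas from no-formulas. Including the reduction, the algorithms in the theorem would take time $2^{O((c+\varepsilon)n)}$. This contradicts Gap-ETH for small $c$ and $\varepsilon_0$. ∎

## Appendix D. Proof of Theorem 4

*Step 1: matrices.* Post's problem is undecidable for five pairs of words ([25]; see also the correction in [20]). That is, given morphisms $\phi,\psi:\{1,\dots,5\}^*\to\{1,2\}^*$, it is undecidable whether $\phi(z)=\psi(z)$ for some nonempty word $z$.

Let $X(z)$ and $Y(z)$ be the values of $\phi(z)$ and $\psi(z)$ as base-3 numerals. Appending a letter to $z$ transforms $(1,X,Y,X^2,XY,Y^2)$ by an integer matrix. The linear functional $1-(X-Y)^2$ is positive exactly when $\phi(z)=\psi(z)$.

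Add two initial coordinates. Every letter sends the first to the second, and the letter $s$ sends the second to the six monomials of the word $s$. This gives integer $8\times8$ matrices $\mathbf G_1,\dots,\mathbf G_5$ and vectors $\mathbf u,\mathbf v$ such that $\mathbf u^{\mathrm T}\mathbf G_z\mathbf v=0$ for $|z|\le1$. In addition, $\mathbf u^{\mathrm T}\mathbf G_z\mathbf v>0$ for some $z$ if and only if Post's problem has a solution.

Let the columns of $\mathbf P\in\mathbb Q^{9\times8}$ be a basis of $\mathbf 1^\perp$, and put $\mathbf P^+=(\mathbf P^{\mathrm T}\mathbf P)^{-1}\mathbf P^{\mathrm T}$. Choose a rational $\eta>0$ so small that

$$\alpha^{\mathrm T}=\tfrac19\mathbf 1^{\mathrm T}+\eta\,\mathbf u^{\mathrm T}\mathbf P^+,\qquad \beta=\mathbf 1+\eta\,\mathbf P\mathbf v,\qquad \mathbf M_s=\tfrac19\mathbf 1\mathbf 1^{\mathrm T}+\eta\,\mathbf P\mathbf G_s\mathbf P^+$$

have positive entries. The matrices $\mathbf M_1,\dots,\mathbf M_5$ are stochastic, and

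$$f(z):=\alpha^{\mathrm T}\mathbf M_z\beta=1+\eta^{|z|+2}\,\mathbf u^{\mathrm T}\mathbf G_z\mathbf v .$$

Add a symbol 0 with $\mathbf M_0=\beta\alpha^{\mathrm T}$, and put $\mu(i,s,j)=\log\mathbf M_s(i,j)$.

*Step 2: circulations.* A *circulation* on a word $w_1\cdots w_L$ is a tuple $F=(F_1,\dots,F_L)$ of real $9\times9$ matrices with $F_t^{\mathrm T}\mathbf 1=F_{t+1}\mathbf 1$, indices taken modulo $L$. Its *mass* is the common sum of the entries of each $F_t$. It defines the balanced vector $\tau_F(i,s,j)=\sum_{t:w_t=s}F_t(i,j)$. For positive $F$, put

$$E(F)=-\sum_{t,i,j}F_t(i,j)\log\frac{F_t(i,j)}{\sum_{j'}F_t(i,j')},\qquad S(F)=E(F)+\mu^{\mathrm T}\tau_F .$$

Both functions are smooth and homogeneous of degree one. If a transition law is a finite sum $\tau=\sum_l\tau_{F^l}$ with each $F^l$ positive, then

$$\bar H_{\log}(\tau)+\mu^{\mathrm T}\tau\ge\sum_lS(F^l).\tag{10}$$

Indeed, choose $l$ with probability $\|\tau_{F^l}\|_1$ and repeat its word with a uniform phase. Draw the tags as a Markov chain with pair marginals proportional to the $F_t^l$. This process has transition law $\tau$, and its entropy rate given $l$ and the phase is $\sum_lE(F^l)$.

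Now let $w=0z$ with $z\in\{1,\dots,5\}^*$, and let $F$ be a positive circulation of mass one on $w$. Let $y_0,\dots,y_L$ be the Markov chain with pair marginals $F_t$. Since $y_0$ and $y_L$ have the same law,

$$S(F)=H(y_1,\dots,y_L|y_0)+\mathbb E\log\Big(\alpha(y_1)\prod_{t=2}^L\mathbf M_{w_t}(y_{t-1},y_t)\,\beta(y_L)\Big)\le\log f(z).\tag{11}$$

The inequality follows by dropping the conditioning and applying Gibbs' inequality. Equality holds if the law of $(y_1,\dots,y_L)$ is proportional to the product in (11) and $y_0$ is an independent copy of $y_L$. Call the resulting positive rational circulation $F^z$.

The reduction outputs

$$\tau=\frac1{11}\sum_{|z|\le1}\tau_{F^z},\qquad\theta=-\mu^{\mathrm T}\tau .$$

The six words $0z$ have total length 11, so $\tau$ is a strictly positive rational transition law.

*Step 3: no solution.* In this case $f(z)\le1$ for every $z$. Splitting $x$ at its zeros expresses $\mathbf 1^{\mathrm T}\mathbf M_x\mathbf 1$ as a product of values of $f$ and two end factors. The end factors are bounded because $\mathbf M_1,\dots,\mathbf M_5$ are stochastic, and a word without zeros gives the value 9. Hence $\rho(\mu)\le1$, and (6) yields $\bar H_{\log}(\tau)\le\theta$.

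*Step 4: a solution exists.* Let $f(z^*)>1$, and write $A_s=\tau_{F^{z^*}}(\cdot,s,\cdot)$. For $s=1,\dots,5$, the pair $D^s=(A_s^{\mathrm T},A_s)$ is a circulation on $0s$. Since $\tau_{F^{z^*}}$ is balanced, the matrix

$$D^\emptyset=A_0-\sum_{s=1}^5A_s^{\mathrm T}$$

is a circulation on the word $0$. These six circulations satisfy $\sum_{|z|\le1}\tau_{D^z}=\tau_{F^{z^*}}$.

For small $|\lambda|$, the circulations $F^z_\lambda=F^z/11-\lambda D^z$ are positive, and

$$\tau=\lambda\,\tau_{F^{z^*}}+\sum_{|z|\le1}\tau_{F^z_\lambda}.$$

We have $f(z)=1$ for $|z|\le1$. By (11), each smooth function $\lambda\mapsto S(F^z_\lambda)$ is therefore nonpositive near zero and vanishes at zero, so it is $O(\lambda^2)$. For small $\lambda>0$, (10) gives

$$\bar H_{\log}(\tau)-\theta\ge\lambda\log f(z^*)-O(\lambda^2)>0 .\qquad∎$$

## Appendix E. Proof of Theorem 5

A deterministic Turing machine is *immortal* if it runs forever from some configuration, with arbitrary infinite tape contents. Hooper [26] proved that immortality is undecidable. We construct $\tau$ such that $\bar H_{\rm Ham}(\tau)=H_1(\tau)$ exactly when a given machine is immortal.

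*Step 1: an affine system.* Write a configuration as two strings: the tape to the left of the head, read outward, and the state followed by the rest of the tape. Each step replaces a pair of prefixes. Right moves have the form $(\emptyset,qa)\to(a',q')$, and left moves have the form $(e,qa)\to(\emptyset,q'ea')$. Let $C\ge1$ be the number of these replacements.

Assign to the states and tape letters rational increasing affine maps of $[-1,1]$ onto disjoint subintervals. Let $\phi_w$ be their composition along a word $w$. For a replacement $c:(w_1,w_2)\to(w_1',w_2')$ and $\xi\in[-1,1]^2$, put

$$u_c(\xi)=(\phi_{w_1}(\xi_1),\phi_{w_2}(\xi_2)),\qquad v_c(\xi)=(\phi_{w_1'}(\xi_1),\phi_{w_2'}(\xi_2)).$$

Then $u_c(\xi)\mapsto v_c(\xi)$ defines a continuous map on a union of disjoint closed rectangles.

This map has an infinite orbit if and only if the machine is immortal. A configuration determines a point through nested intervals, which gives one direction. Conversely, each coordinate of a point has a unique maximal address, finite or infinite, and the map acts on addresses by the prefix replacements. Given an infinite orbit, cut each initial address before its first misplaced state letter, if any, and extend finite addresses by arbitrary tape letters. The same replacements apply forever to the resulting configuration.

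*Step 2: hiding the orbit's frequencies.* Define the following *instructions*, each with a parameter $\lambda=(\xi,\lambda_3)\in[-1,1]^3$. Here $\bar u$ and $\bar v$ are the averages of $u_c(0)$ and $v_c(0)$ over the $C$ replacements.

| Instruction | Input | Output | Frequency $\pi_c$ | Mean $\bar\lambda_c$ |
|---|---|---|---|---|
| move $c$ | $(u_c(\xi),\lambda_3)$ | $(v_c(\xi),\lambda_3/2)$ | $1/(3C)$ | $0$ |
| write | $(0,0,2)$ | $(\xi,\lambda_3)$ | $1/3$ | $(\bar u,0)$ |
| erase$_\pm$ | $(\xi,\pm(3+\lambda_3)/4)$ | $(0,0,2)$ | $1/6$ each | $(\bar v,-1+1/C)$ |

A *run* is a sequence of instructions with parameters in which each output equals the next input. The *gain* of a step is 1 for a move, 0 for a write, and $(\lambda_3-1)/2$ for an erase. Under the listed frequencies and means, the mean input equals the mean output, and the mean gain is $1/(6C)$.

**Lemma 1.** If the machine is immortal, some stationary random run has the listed frequencies and conditional mean parameters. Otherwise, there is an integer $L\ge1$ such that every finite run has total gain at most $L$.

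*Proof:* Suppose that the machine is immortal. The points with infinite orbits form a nonempty compact forward-invariant set, which carries an invariant probability measure. Let $(c,\xi)$ describe one step under this measure, so that $\mathbb Eu_c(\xi)=\mathbb Ev_c(\xi)$.

We use two kinds of periodic runs, each with a uniform phase and a fair sign $\pm$.

- The *long cycle* for $(c',\xi')$ applies write with parameter $(u_{c'}(\xi'),\pm1)$, then move $c'$ with $(\xi',\pm1)$, then erase$_\pm$ with $(v_{c'}(\xi'),-1)$.
- The *short cycle* at $\xi'$ applies write with $(\xi',\pm1)$, then erase$_\pm$ with $(\xi',1)$.

Mix the following runs:

- the stationary orbit with third coordinate zero, with weight 1;
- the long cycle for $(c,-\xi)$, with weight 3;
- the long cycle for $(c',0)$, with weight 6 for each $c'\ne c$;
- the short cycle at $u_c(\xi)$, with weight 2.

The total weight is $6C$. Each move receives weight 2, and its parameters cancel. Write receives weight $2C$, and its mean is correct because $u_c(-\xi)+u_c(\xi)=2u_c(0)$. The erases receive total weight $2C$. Their first two coordinates have mean $\bar v$ because $\mathbb E\{v_c(-\xi)+u_c(\xi)\}=2\,\mathbb Ev_c(0)$. Their third coordinate has mean $(1-(2C-1))/(2C)=-1+1/C$.

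If the machine is not immortal, compactness gives an $L$ such that no orbit has $L$ steps. After two consecutive moves, the third coordinate has magnitude at most $1/4$, so only moves can follow. Hence each move either belongs to a final streak of fewer than $L$ moves, or is followed by an erase. That erase has an input whose third coordinate has magnitude at most $1/2$, so it has $\lambda_3=-1$ and gain $-1$. Only moves have positive gain, and the bound follows. ∎

*Step 3: parameters as probabilities.* From now on, $c$ denotes any instruction. Coordinate $d$ of its input and output is given by affine functions $I_{c,d}(\lambda_d)$ and $O_{c,d}(\lambda_d)$. These functions have magnitude at most 2 on $[-1,1]$ and at most 3 at $\pm3$.

A *register* is a tuple $e=(d,i,l,j)\in\{1,2,3\}\times\{\pm1\}^3$, so there are 24 registers. Define the positive weights

$$\omega_c(e)=\frac{4+i\,I_{c,d}(3l)}8\cdot\frac{4+j\,O_{c,d}(3l)}8 .$$

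Put $\gamma(e,e')=1$ if $e$ and $e'$ have the same $(d,l)$, and $\gamma(e,e')=2$ otherwise. Choose a positive integer $K$ that makes all the numbers

$$K_c(e,e')=K\,\gamma(e,e')\,\omega_c(e')/\omega_c(e)$$

integers. Note that $K_c(e,e)=K$. The *defect* of a distribution $z$ on registers is

$$D_c(z)=\sum_e\Big(\max_{e'}\frac{z(e')}{K_c(e,e')}-\frac{z(e)}K\Big)\ge0 .$$

It vanishes exactly when $z(e')/\omega_c(e')\le\gamma(e,e')\,z(e)/\omega_c(e)$ for all $e,e'$. In that case $z/\omega_c$ is positive, depends only on $(d,l)$, and varies by a factor of at most 2. Hence

$$z(e)=m_d\,\frac{3+l\lambda_d}6\,\omega_c(e)\tag{12}$$

for some positive $m_1,m_2,m_3$ with sum one and some $\lambda\in[-1,1]^3$. Under (12), the marginals of $(d,i)$ and $(d,j)$ are

$$m_d\,\frac{4+i\,I_{c,d}(\lambda_d)}8\qquad\text{and}\qquad m_d\,\frac{4+j\,O_{c,d}(\lambda_d)}8 .\tag{13}$$

Conversely, let $z_{c,\lambda}$ be given by (12) with every $m_d=1/3$. It has zero defect and is affine in $\lambda$, and its marginals (13) lie in $[1/12,1/4]$.

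*Step 4: the transition law.* Enumerate the registers as $e_1,\dots,e_{24}$. A *round* for instruction $c$ consists of the 25 symbols $(c,1),\dots,(c,24),\#$.

- At the symbol $(c,n)$, the tag records $c$, $n$, a register $e'$, and one of $K_c(e_n,e')$ copies.
- At $\#$, the tag records a pair in $\{1,2,3\}\times\{\pm1\}$ and one of three copies, except that $(1,+1)$ has a single copy.

The register $(d,i,l,j)$ is constant during a round. It is entered from a tag with pair $(d,i)$ and is left for a tag with pair $(d,j)$.

For each $c$ and $e$, give each of these 25 transitions the mass $\pi_c\,z_{c,\bar\lambda_c}(e)/25$, spread evenly over the pairs of copies. This defines a rational probability vector $\tau$. It is balanced by (13), because the mean input equals the mean output.

Let $\mathrm h^1$ predict a uniform copy of $e_n$ at the symbol $(c,n)$, and predict $(1,+1)$ at $\#$. By Step 3, these are most probable tags given the current symbol. Thus $\mathrm h^1$ has loss $H_1(\tau)$ under every distribution with $\mathbb E\Phi=\tau$.

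*Step 5: immortal machines.* Take the stationary run from Lemma 1 and emit its rounds with a uniform phase. Given the run, draw the registers as a Markov chain with marginals $z_{c,\lambda}$, in which the pair $(d,j)$ of each register equals the pair $(d,i)$ of the next. This is possible by (13). Draw the copies independently and uniformly.

Since $z_{c,\lambda}$ is affine in $\lambda$, every transition has law $\tau$. By Step 3, $\mathrm h^1$ predicts most probable tags even when the whole run and the phase are revealed. Therefore $\bar H_{\rm Ham}(\tau)=H_1(\tau)$.

*Step 6: other machines.* Let $\mathrm p$ be any distribution with $\mathbb E_{\mathrm p}\Phi=\tau$. Almost surely, $x$ consists of complete rounds apart from its two ends. In each round, let $z$ be the conditional law of the register given $x$.

At the symbol $(c,n)$, some tag has conditional probability at least $\max_{e'}z(e')/K_c(e_n,e')$, whereas $\mathrm h^1$ is correct with probability $z(e_n)/K$. Hence

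$$H_{\rm Ham}(\mathrm p)\le H_1(\tau)-\frac1T\,\mathbb E\sum_{\text{rounds}}D_c(z).\tag{14}$$

Define a linear function $\Lambda_c(z)$ as the expectation under $z$ of the following quantity. It is zero unless $d=3$. For $d=3$, it is 1 for a move, 0 for a write, and $(3l-1)/2$ for an erase. Under (12), $\Lambda_c(z)$ equals $m_3$ times the gain. Since $\tau$ fixes the expected number of rounds with each instruction and register, up to boundary terms,

$$\mathbb E\sum_{\text{rounds}}\Lambda_c(z)=\frac T{25}\cdot\frac1{18C}+O(1).\tag{15}$$

Consider a window of $W=36CL$ consecutive rounds. In it, the law of $(d,j)$ in each round equals that of $(d,i)$ in the next. The sequences of $W$ pairs $(c,z)$ with this property form a compact set. If all their defects vanish, (12) and (13) show that $m_3$ is constant and that the parameters form a run. Lemma 1 then gives $\sum\Lambda_c(z)\le L$.

It follows that the total defect is bounded away from zero on the compact subset where $\sum\Lambda_c(z)\ge3L/2$. Thus there is a $\kappa>0$, independent of $T$ and $\mathrm p$, such that every window satisfies

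$$\sum\Lambda_c(z)\le\tfrac32L+\kappa\sum D_c(z).$$

Sum this inequality over disjoint windows. The right side of (15) equals $2L\cdot T/(25W)+O(1)$, so

$$\kappa\,\mathbb E\sum_{\text{rounds}}D_c(z)\ge\frac{LT}{50W}-O(1).$$

By (14), $\bar H_{\rm Ham}(\tau)\le H_1(\tau)-L/(50\kappa W)<H_1(\tau)$. ∎

## References

[1] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, 1948.

[2] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[3] P. D. Grünwald and A. P. Dawid, "Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory," *Ann. Statist.*, 2004.

[4] S. Mazuelas, Y. Shen, and A. Pérez, "Generalized maximum entropy for supervised classification," *IEEE Trans. Inf. Theory*, 2022; arXiv:2007.05447.

[5] J. Lafferty, A. McCallum, and F. Pereira, "Conditional random fields: Probabilistic models for segmenting and labeling sequence data," *ICML*, 2001.

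[6] R. Fathony, A. Rezaei, M. A. Bashiri, X. Zhang, and B. D. Ziebart, "Distributionally robust graphical models," *NeurIPS*, 2018.

[7] S. Mazuelas, M. Romero, and P. Grünwald, "Minimax risk classifiers with 0-1 loss," *J. Mach. Learn. Res.*, 2023.

[8] K. Bondugula, S. Mazuelas, A. Pérez, and A. Liu, "Minimax generalized cross-entropy," arXiv:2603.19874, 2026.

[9] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, 1996.

[10] M. Agarwal, "Non-existence of certain kind of finite-letter mutual information characterization for a class of time-invariant Markoff channels," arXiv preprint, 2018.

[11] I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover," ECCC TR16-128, 2016.

[12] P. Manurangsi and P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs," *ICALP*, 2017.

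[13] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, 1991.

[14] K. Petersen, A. Quas, and S. Shin, "Measures of maximal relative entropy," *Ergodic Theory Dynam. Systems*, 2003.

[15] V. D. Blondel and Y. Nesterov, "Computationally efficient approximations of the joint spectral radius," *SIAM J. Matrix Anal. Appl.*, 2005.

[16] J. N. Tsitsiklis and V. D. Blondel, "The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate," *Math. Control Signals Systems*, 1997.

[17] V. D. Blondel and J. N. Tsitsiklis, "The boundedness of all products of a pair of matrices is undecidable," *Systems Control Lett.*, 2000.

[18] C. Dwork, U. Feige, J. Kilian, M. Naor, and S. Safra, "Low communication 2-prover zero-knowledge proofs for NP," *CRYPTO*, 1992.

[19] A. Broadbent and A. B. Grilo, "QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge," *FOCS*, 2020.

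[20] G. Rote, "Probabilistic finite automaton emptiness is undecidable for a fixed automaton," arXiv:2412.05198, 2024.

[21] C. Moore, "Generalized shifts: Unpredictability and undecidability in dynamical systems," *Nonlinearity*, 1991.

[22] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Comput. Syst. Sci.*, 2001.

[23] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

[24] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[25] T. Neary, "Undecidability in binary tag systems and the Post correspondence problem for five pairs of words," *STACS*, 2015.

[26] P. K. Hooper, "The undecidability of the Turing machine immortality problem," *J. Symbolic Logic*, 1966.
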